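# Hardness of learning asymmetric Ising networks from steady-state samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising models of bounded width can be learned from independent samples in polynomial time at every temperature. We show that this guarantee fails without detailed balance. If public-key encryption exists, then for every $\lambda>1$ no polynomial-time algorithm learns the steady state of an asymmetric Ising network of width $\lambda$. This holds even if the network mixes in time $n^\alpha$ for an arbitrarily small $\alpha>0$, the learner may output any sampler, and total variation error $0.99$ is tolerated. Polynomially many samples suffice for the same class, so the obstacle is computational. The range $\lambda>1$ reaches down to the Dobrushin threshold. The proof hides a probability flux inside a Gibbs measure and attaches a recorder that keeps the evidence of this flux only in encrypted form.

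**Keywords:** Kinetic Ising model, non-equilibrium steady state, distribution learning, statistical-computational gap, non-malleable encryption.

## 1 Introduction

Suppose that we record independent snapshots of a network of $n$ binary units, each taken after the network has forgotten its initial state, and that we want to generate further snapshots. In the standard model, every spin $x_i\in\{\pm1\}$ is refreshed at rate one and takes the value $+1$ with probability

$$
\frac{1+\tanh H_i(x)}{2},\qquad H_i(x)=h_i+\sum_{j\ne i}J_{ij}x_j. \tag{1}
$$

The strength of the interactions is measured by the *width* $\max_i\big(|h_i|+\sum_j|J_{ij}|\big)$.

If $J$ is symmetric, the steady state is an Ising model and (1) is its conditional law. For bounded width, the parameters can then be learned in polynomial time (Klivans and Meka, 2017). If the dynamics also mix rapidly, simulating them generates new samples.

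Directed influence, as between neurons or genes, calls for asymmetric $J$. So do dependency networks, whose conditionals are fitted separately (Heckerman et al., 2000). The steady state then has no closed form in general, and (1) is no longer its conditional law. Inference from such steady states was introduced by Dettmer et al. (2016) and is surveyed by Nguyen et al. (2017). To our knowledge, it has remained open whether bounded width and rapid mixing still allow learning in polynomial time.

We answer this question in the negative, assuming that public-key encryption exists. For every $\lambda>1$ and $\alpha>0$, we construct random networks of width at most $\lambda$ and mixing time at most $n^\alpha$ on which every polynomial-time learner has expected total variation error $1-n^{-\omega(1)}$ (Theorem 5.5). The learner may return an arbitrary circuit, including one that contains its training data. Our second result is a pair of explicit networks whose steady states are almost mutually singular, but which no efficient test can tell apart (Corollary 5.6).

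The construction has two parts. The *medium* carries a circular probability flux whose direction is a secret sign $s$. Its steady state does not depend on $s$. Even the recent past of a distant probe spin, together with the present state, reveals almost nothing about $s$. An old value of the probe does reveal $s$. The *recorder* reads the probe without acting on it, encrypts the reading, and erases its work before the reading becomes informative. All spins of both parts are observed. The main difficulty is to show that a noisy, asynchronous recorder of width barely above one leaves no other trace of its old readings.

**Notation.** We write $\partial_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$ and $d_{\rm TV}$ for total variation distance. The security parameter $\kappa$ is large, and all sizes and times are polynomial in $\kappa$. An event has *overwhelming* probability if it fails with probability $e^{-\Omega(\kappa)}$. A quantity is *negligible* if it is $\kappa^{-\omega(1)}$. Constants $c,C>0$ may depend on $\lambda$ and change between lines. Without loss of generality, $1<\lambda\le3/2$.

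## 2 Related literature

For symmetric couplings, efficient learning at all temperatures is due to Bresler (2015), Vuffray et al. (2016), and Klivans and Meka (2017). Learning from trajectories was studied by Roudi and Hertz (2011) and Bresler et al. (2018), among others. For snapshots of asymmetric networks, Dettmer et al. (2016) match low-order correlations, and Dettmer and Berg (2018) maximize a surrogate likelihood. Neither method has a worst-case guarantee.

Cryptographic hardness of learning goes back to Kearns and Valiant (1994) and, for distributions, to Kearns et al. (1994). For graphical models it is known in the presence of hidden variables (Bogdanov et al., 2008; Bresler et al., 2019). The closest result is that of Risteski and Vuong (2026), who prove hardness of learning to sample for certain symmetric Ising models. At bounded width, any symmetric hard instance must mix slowly, by Proposition 3.2. Our instances are fully observed and easy to sample from once their parameters are known.

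Irreversible spin dynamics with Gibbsian steady states were studied by Künsch (1984) and Godrèche and Bray (2009). To verify our example we subtract two stationarity equations, which leaves a divergence-free flux. Schwank and Drton (2026) use this step for diffusions and show that the flux vanishes when both drifts follow a common acyclic graph. The recorder uses the multiplexing idea of von Neumann (1956) and a fluid limit in the manner of Kurtz (1970). Reliable asynchronous computation under noise was achieved by Gács (2001), and the problem of metastable latches is classical (Marino, 1981). We additionally need a computation that forgets. Our coupling and monotonicity tools are standard (Liggett, 1985).

## 3 A flux hidden in the steady state

### 3.1 Kinetic Ising networks and the stationarity equation

The dynamics (1) have a unique steady state $\pi$. It is characterized by

$$
\mathrm E_\pi[\mathcal Lf]=0\ \text{ for all } f,\qquad \mathcal Lf=\sum_i(\tanh H_i-x_i)\,\partial_if. \tag{2}
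$$

The mixing time is the first time at which the law of the process is within $1/4$ of $\pi$ from every initial state.

**Definition 3.1.** Let $\mathcal K(n,\lambda,\tau)$ be the set of networks on $n$ spins with width at most $\lambda$ and mixing time at most $\tau$. A *learner* receives independent samples from $\pi$ and outputs a randomized circuit, whose output law we denote by $\hat\pi$.

**Proposition 3.2.** *Fix $\lambda$.*

*(a) The class $\mathcal K(n,\lambda,\tau)$ can be learned to error $\varepsilon$, with probability $2/3$, from $O(n^2\varepsilon^{-2}\log(2n\tau/\varepsilon))$ samples.*

*(b) Its symmetric members can be learned in time polynomial in $n$, $\tau$ and $1/\varepsilon$.*

All omitted proofs are in the appendices. We realize the dynamics through *marks*. Each spin has a Poisson clock, each ring carries a uniform variable $U\in[-1,1]$, and the spin becomes $+1$ exactly when $U\le\tanh H_i$. For two runs $x,x'$ with common marks, let $D_i=1\{x_i\ne x_i'\}$. A ring at $i$ leaves a disagreement with probability

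$$
\tfrac12\,|\tanh H_i(x)-\tanh H_i(x')|\le\sum_j|J_{ij}|D_j. \tag{3}
$$

### 3.2 Three spins

Consider a symmetric network with Gibbs measure $\mu$. Suppose that a spin $a$ has zero field and a single neighbor $z$, with coupling $\operatorname{artanh}\theta$. Put $\delta(x)=x_a-\theta x_z$. Add a spin $y$, and let the refreshed values of $a$ and $y$ have the respective means

$$
\theta x_z-s\varphi(1-\theta^2)x_y\qquad\text{and}\qquad s\varphi\,\delta(x). \tag{4}
$$

**Lemma 3.3.** *Let $0\le\theta\le1/2$, $0\le\varphi\le1/8$ and $s=\pm1$. The rules (4) are of the form (1), with absolute row sums below one. The steady state is $\nu=\mu\otimes\mathrm{Unif}\{\pm1\}$, whatever $s$ and $\varphi$ are.*

*Proof.* For spins $x,x'$ and $|c_1|+|c_2|<1$, we have $c_1x+c_2x'=\tanh(J_1x+J_2x')$ with $J_1\pm J_2=\operatorname{artanh}(c_1\pm c_2)$. Here $|J_1|+|J_2|=\operatorname{artanh}(|c_1|+|c_2|)$, which for (4) is at most $\operatorname{artanh}(5/8)<1$.

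For $\varphi=0$, the dynamics are reversible with respect to $\nu$. Subtracting this case from (2) leaves

$$
s\varphi\,\mathrm E_\nu\big[\delta\,\partial_yf-(1-\theta^2)x_y\,\partial_af\big].
$$

Averaging over $x_a$ in the first term and over $x_y$ in the second shows that each has expectation $(1-\theta^2)\mathrm E_\nu[\partial_a\partial_yf]$. The difference is zero. ∎

### 3.3 The medium

Let $r$ be large, $\gamma\le r^{-4}$ and $M=\lceil\gamma^{-4}\rceil$. Arrange $2r$ layers of $M$ spins in a cycle. Spins in adjacent layers have symmetric coupling $(1-\gamma)/(2M)$, and there are no fields. Choose a *probe* $o$ in layer $0$ and a spin $z$ in layer $r$. Attach $a$ and $y$ to $z$ as above, with $\theta=\tanh(\lambda-1)$. The resulting network is the *medium*. Its width is at most $\lambda$.

**Lemma 3.4.** *(a) Two runs of the medium with common marks disagree at any given spin at time $t$ with probability at most $2e^{-\gamma t/2}$.*

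*(b) In the stationary medium, consider the state at time $t$ together with the path of $x_o$ on $[t-r/6,t]$. The laws of this pair for $s=1$ and $s=-1$ are within $2^{-r}$ in total variation.*

An older reading of the probe is informative. The next lemma allows the reading to be an imperfect monotone function of the path.

**Lemma 3.5.** *Start the medium from $\nu$ at time $0$. Let $0\le t_0<t_1\le t_2\le t-r$, with $t_1-t_0$ bounded by a constant and $r^3+1\le t-t_1\le1/\gamma$. Let $m\in\{\pm1\}$ be a function of independent randomness and of the path of $x_o$ on $[0,t_2]$, non-decreasing in that path. Let $A$ be the event that the clock of $o$ does not ring in $[t_0,t_1]$, and suppose $\mathrm P(A,\ m\ne x_o(t_1))\le\xi$. Then*

$$
s\,\mathrm E[m\,x_y(t)]\ \ge\ \varphi\Big(\frac{c}{rM}-C\xi-C\varphi t\Big)-e^{-r}.
$$

## 4 The recorder

### 4.1 Components

A *block* is a set of $\kappa$ spins with a common field $H$. Its *magnetization* $u$ is their mean. Fields are affine functions of means of sets of spins, so the width is at most the $\ell_1$-norm of the coefficients. If $H$ involves the block's own magnetization, each spin omits its own term.

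Let $u_*>0$ solve $u_*=\tanh(\lambda u_*)$. Let $\Lambda$ be a sufficiently large integer depending only on $\lambda$, and put $\eta=\Lambda^{-1/2}$. **In Sections 4 and 5, time is measured in ticks of $\Lambda$ time units.** A *signal* takes values in $[-\eta,1+\eta]$. It is *high* when at least $1-\eta$ and *low* when at most $\eta$. A spin $x$ is read as the signal $(1+x)/2$.

We use four components, each of width at most $\lambda$.

- A **gate** tests an affine function $B$ whose coefficients have $\ell_1$-norm at most $\Lambda^2$. It is a chain of $O(\log\Lambda)$ blocks. The first has field $B/\Lambda^2$, and every later one has field $\lambda$ times the preceding magnetization. The output is $(1+u/u_*)/2$, where $u$ belongs to the last block.
- An **isolator** continues the chain of a gate by $\kappa$ further blocks. Its output is defined in the same way.
- A **filter** of a signal $w$ is one block with field $(1-1/\Lambda)u+w/\Lambda^2$. Its output is $\bar w=\Lambda u$.
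- A **latch** with drive signals $w_+,w_-$ is one block with field $\beta u+h_0(w_+-w_-)$, where $h_0=(\lambda-1)u_*/2$. It *holds* $\sigma\in\{\pm1\}$ when $\sigma u\ge b_2$. The constants $\beta\in(1,\frac{1+\lambda}{2})$ and $0<b_1<b_2$ are fixed in Appendix B.

Blocks are connected acyclically. Unless stated otherwise, they start *at rest*. This means that at negative times all input spins are regarded as $-1$, and each block is frozen within $2/\kappa$ of the smallest solution of $u=\tanh H$.

**Lemma 4.1.** *With overwhelming probability, the following hold for all components up to any fixed polynomial time.*

*(a) The outputs of gates and isolators are signals. A gate is high at $t$ if $B\ge1$ on $[t-\eta,t]$, and low if $B\le-1$ there.*

*(b) Every filter satisfies $\big|\bar w(t)-\int_0^\infty e^{-v}w(t-v)\,dv\big|\le\eta$.*

*(c) Suppose $w_{-\sigma}$ is low on $[t,t']$, and either $w_\sigma$ is high on $[t,t+\eta]$ or $\sigma u(t)\ge b_1$. Then the latch holds $\sigma$ on $[t+\eta,t']$.*

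*(d) If both drives are low on $[t,t']$, the latch holds one value throughout $[t+\kappa^2,t']$.*

*The statements remain true conditionally on upstream trajectories and for prescribed input signals. Parts (c) and (d) hold from every initial state.*

The tests $4(w+w')-6$ and $4(w+w')-2$ implement $w\wedge w'$ and $w\vee w'$, and $\neg w=1-w$. One low input suffices to make a conjunction low. We write $[v>b]$ for the gate testing $(v-b)/\eta$, and define $[v<b]$ similarly.

Correct logical levels are not enough for secrecy, because a magnetization within its tolerance can still carry information. We therefore also need coupled runs to *agree*, by which we mean spin by spin.

**Lemma 4.2.** *Couple two runs through common marks and fix an interval $I$. In each statement, the probability that the hypothesis holds throughout $I$ and the conclusion fails is $e^{-\Omega(\kappa)}$.*

*(a) If a block other than a latch has the same inputs in both runs, it agrees on $I$ after the first $\kappa$ ticks.*

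*(b) The same is true of a latch that has the same inputs in both runs, has low drives, and holds the same value in both runs.*

*(c) Suppose the gate feeding an isolator is high in both runs throughout $I$, or low in both. After the first $2\kappa^2$ ticks, the output of the isolator has that level and its last block agrees.*

A **trigger** of range $\ell\ge\kappa$ consists of $\lceil100\log\ell\rceil$ spins with zero field and the gate $[\text{mean}>1/2]$. It is *silent* on $[t,t']$ if the mean is at most $1/4$ on $[t-1,t']$. It *pulses* at $t$ if all its spins equal $+1$ on $[t-4,t]$ and the mean is at most $1/4$ on $[t+1/4,t+\ell]$.

**Lemma 4.3.** *There is a constant $C_1\ge1$ such that, given its past before $t-\kappa$, a trigger is silent on $[t,t+\ell]$ with probability at least $1/2$ and pulses at $t$ with probability at least $\ell^{-C_1}$.*

### 4.2 Guards

Triggers also produce incomplete pulses, with non-negligible probability. Such a pulse could cause two encryptions with related coins. A *guard* rules this out for all input signals.

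A guard of length $L\ge25$ receives a write request $w$ and an erase request $w^\circ$. It computes

$$
\begin{aligned}
&e=[\bar w>0.7],\qquad e^\circ=[\bar w^\circ>0.7],\qquad q=[\bar w<10^{-3}]\wedge[\bar w^\circ<10^{-6}],\\
&g_0=[\bar w>0.8],\qquad g_1=[\bar g_0>10^{-4}]\wedge q,\qquad g_{k+1}=[\bar g_k>0.1]\wedge q\quad(1\le k<L).
\end{aligned}
$$

Its *flag* is $g_L$. A *cell* with data signal $d$ is a latch with drives $w_+=e\wedge d$ and $w_-=(e\wedge\neg d)\vee e^\circ$.

**Lemma 4.4.** *On the event of Lemma 4.1, the following hold.*

*(a) If the flag is not low at $t$, there is $t_1\in[t-4L,\,t-L/25]$ such that $e$ is high on a subinterval of $[t_1-10,t_1]$ of length $0.05$, $e$ is low on $[t_1,t+1]$, and $e^\circ$ is low on $[t_1-11,t+1]$.*

*(b) Suppose $w$ is high on $[t-3,t]$ and low on $[t+1/2,t+L+8]$, and $w^\circ$ is low on $[t-20,t+L+8]$. Then the flag is high on $[t+L,t+L+7]$.*

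### 4.3 Assembly

Fix a public key $pk$ of an encryption scheme for messages $(m,\mathrm{tag})\in\{\pm1\}\times\{0,1\}^\kappa$. The recorder has five parts.

1. **Control.** A write trigger and an erase trigger, both of range $\ell_1$, feed guard 1 of length $L_1$. Guard 2 has length $L_2$ and erase request zero. Its write request is the conjunction of flag 1 and a copy trigger of range $\ell_2$. We index the signals $e,e^\circ$ by their guard.
2. **Register 1** consists of cells under guard 1. One has the probe $x_o$ as its data. For each bit of the tag and each encryption coin there are $\kappa$ further cells, whose data are private *source* spins with zero field.
3. **The circuit** reads these latches through gates testing $u/b_2$. It takes $m$ from the probe's cell, takes the parity of each group of $\kappa$ cells, and computes $\mathrm{Enc}_{pk}(m,\mathrm{tag};\mathrm{coins})$.
4. **The lines** pass each ciphertext bit through $15G$ buffers $w\mapsto[\bar w>1/2]$ and then through an isolator.
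5. **Register 2** consists of cells under guard 2, whose data are the isolator outputs.

Let $G$ be a polynomial that exceeds $\kappa^3$ and the depth of the circuit. Choose the other parameters in the following order, rounding up where necessary:

$$
\begin{aligned}
&L_1=1000G,\quad G'=\kappa^2G,\quad \ell_1=10G',\quad T_0=\kappa\ell_1^{C_1+1},\quad r=6\Lambda T_0,\\
&L_2=r^4,\quad \ell_2=10L_2,\quad \gamma=\frac1{\Lambda\ell_2},\quad T=\kappa\ell_2^{2C_1+2},\quad \varphi=\frac1{\kappa rMT}.
\end{aligned}
$$

Let $\mathcal N_s$ be the medium together with the recorder, and let $\pi_s$ be its steady state. The medium and the control are autonomous and independent of each other. The *standard run* starts the medium from $\nu$ and the recorder at rest. We consider it up to time $2T$.

A *session* is a maximal interval $[t_-,t_+)$ on which $e_1$ and $e_1^\circ$ are low and which contains a time when flag 1 is not low. Sessions are determined by the control. The message, tag, coins and ciphertext of a session are defined from the signs of the magnetizations in register 1 at time $t_-+G$.

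**Lemma 4.5.** *In the standard run, (a) and (b) hold with overwhelming probability.*

*(a) Every session lasts at least $40G$ ticks, and $e_1$ is high at some time in $[t_--10,t_-]$. Each cell of register 1 holds one value on $[t_-+G,t_+)$. If its data spin is constant on $[t_--11,t_-+1]$, it holds the value of that spin.*

*(b) The last buffers carry the session's ciphertext on $[t_-+17G,\,t_++5G)$, and the isolators carry it on $[t_-+18G,\,t_++5G)$. If $e_2$ is not low at $t'$, then flag 1 is not low at some time in $[t'-1,t']$, and $t'\in[t_-+40G,t_+]$ for the corresponding session.*

*(c) Given a control trajectory that satisfies Lemma 4.1, the tags and coins of all sessions are jointly within $e^{-\Omega(\kappa)}$ of independent uniform bits.*

## 5 Hardness of learning

### 5.1 The assumption

A learner could try to produce new samples by transforming ciphertexts from its training data. To exclude this, we use non-malleable encryption.

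Consider an adversary that receives $pk$ and submits polynomially many messages to an oracle. The *real* oracle encrypts them. The *null* oracle encrypts a fixed message each time. The adversary then submits one list of strings, none of which it received from the oracle, obtains their decryptions, and outputs a bit.

**Assumption 5.1.** There is a public-key encryption scheme with error-free decryption for which every polynomial-size adversary distinguishes the two oracles with negligible advantage.

For one message, this is the indistinguishability form of non-malleability (Bellare and Sahai, 1999). The version with many messages follows by replacing the answers one at a time. Pass et al. (2006) prove that non-malleable encryption exists whenever semantically secure public-key encryption with error-free decryption does; see also Choi et al. (2008). Any such scheme that is secure against adaptive chosen-ciphertext attacks, for instance that of Cramer and Shoup (1998), satisfies the assumption directly.

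### 5.2 Analysis

The following three lemmas hold for every key pair and make no computational assumption.

**Lemma 5.2.** *From every initial state, the law of $\mathcal N_s$ at time $T$ is within $e^{-\Omega(\kappa)}$ of $\pi_s$.*

Call a configuration *flagged* if flag 2 exceeds $1/2$. Its *word* is the string of signs in register 2. Let $F(x)$ be the bit $m$ obtained by decrypting the word. Set $F(x)=0$ if $x$ is not flagged or decryption fails.

**Lemma 5.3.** *There is $\Delta\ge1/\mathrm{poly}(\kappa)$, independent of the key, such that $s\,\mathrm E_{\pi_s}[F(x)x_y]\ge\Delta$. Moreover, for every fixed string, the $\pi_s$-probability of being flagged with that word is $e^{-\Omega(\kappa)}$.*

**Lemma 5.4.** *There is a polynomial-size simulator that receives $pk$ and $s$, queries the encryption oracle, and outputs a configuration of $\mathcal N_s$, with the following properties.*

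*(a) With the real oracle, its output is within $e^{-\Omega(\kappa)}$ of $\pi_s$.*

*(b) With the null oracle, the joint laws of its output and the oracle's answers for $s=1$ and $s=-1$ are within $e^{-\Omega(\kappa)}$.*

Many independent copies of $\mathcal N_s$ turn the correlation of Lemma 5.3 into a reliable decoder. This gives the main result.

**Theorem 5.5.** *Suppose Assumption 5.1 holds, and fix $\lambda>1$ and $\alpha>0$. There are a polynomial $n=n(\kappa)$ and a random network in $\mathcal K(n,\lambda,n^\alpha)$, with steady state $\pi$, such that every polynomial-time learner satisfies*

$$
\mathrm E\big[d_{\rm TV}(\hat\pi,\pi)\big]\ \ge\ 1-n^{-\omega(1)}.
$$

*In particular, no polynomial-time learner achieves error $0.99$ with probability $0.01$ on all of $\mathcal K(n,\lambda,n^\alpha)$.*

**Corollary 5.6.** *Under the same hypotheses, there is a random pair of networks in $\mathcal K(n,\lambda,n^\alpha)$ whose steady states are at total variation distance $1-e^{-\Omega(\kappa)}$. Given the parameters of both networks and samples from one, no polynomial-time algorithm determines which one with non-negligible advantage.*

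## 6 Discussion and limitations

Proposition 3.2 and Theorem 5.5 concern the same width, mixing time and observation model. Polynomially many samples suffice with or without symmetry. Efficient learning is possible with symmetry and, under Assumption 5.1, impossible without it.

We make no claim for $\lambda\le1$. Below one, (3) gives mixing time $O(\log n)$, and at one our gates and latches cease to work. The construction also uses unbounded degrees and unbounded column sums, so bounded-degree networks are not covered. Finally, the instances are large and rely on the exact identity in Lemma 3.3. The theorem rules out a worst-case guarantee, but says nothing about random couplings or about data from interventions.

## Appendix A: Proofs for the hidden flux

In this appendix, time is measured in the original units.

**Proof of Proposition 3.2.** Suppose the parameters of two networks differ by at most $\varepsilon'$ in each entry. Runs from the same state with common marks separate by time $t$ with probability at most $tn^2\varepsilon'$. If the first network has mixing time at most $\tau$, the second is therefore within

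$$
2^{-\lfloor t/\tau\rfloor}+tn^2\varepsilon'
$$

of $\pi$ at time $t$, from any initial law. This includes its own steady state. Thus an accuracy $\varepsilon'$ polynomial in $\varepsilon/(n\tau)$ suffices.

For (a), a parameter grid of this mesh has $\log(\text{size})=O(n^2\log(2n\tau/\varepsilon))$. Given $N$ samples, the minimum distance estimate over a finite family has expected error at most three times the best error in the family plus $O(\sqrt{\log(\text{size})/N})$ (Devroye and Lugosi, 2001). Apply it to the steady states of the grid.

For (b), Klivans and Meka (2017) recover a symmetric $J$ of bounded width to entrywise accuracy $\varepsilon'$ in time $\mathrm{poly}(n,1/\varepsilon')$. Each $h_i$ is then estimated from $\mathrm E_\pi[x_i-\tanh H_i]=0$, whose derivative in $h_i$ is bounded away from zero. The output circuit simulates the estimated network. ∎

**Proof of Lemma 3.4.** (a) Give $z$ weight $2$, give $a$ weight $3/2$, and give every other spin weight $1$. Substitute these weights for the $D_j$ in (3), using (4) directly for $a$ and $y$. The resulting bounds are $7/4$ at $z$, $9/8$ at $a$, $1/2$ at $y$, and $(1-\gamma)(1+1/M)$ elsewhere. Each is at most $1-\gamma/2$ times the weight of the spin. Hence the maximum over $i$ of $\mathrm ED_i$ divided by the weight of $i$ decays at rate at least $\gamma/2$.

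(b) Reverse time from $t$. For both signs, the reversed process starts from $\nu$ and flips one spin at a time. Flips of spins other than $a$ and $y$ satisfy detailed balance with respect to $\nu$, so their rates are unchanged.

Couple the two reversed processes with the same initial state and common marks at these spins. Let $p_k(v)$ be the largest probability that a spin within $k$ layers of layer $0$ has disagreed by time $v$. By (3), $p_k(v)\le\int_0^vp_{k+1}$ for $k<r$, and $p_r\le1$. Therefore

$$
p_0(r/6)\le\frac{(r/6)^r}{r!}\le2^{-r}.\qquad∎
$$

**Proof of Lemma 3.5.** In Steps 1 and 2 we take $\varphi=0$ and omit $y$. The dynamics are then reversible and ferromagnetic. Let $P_v$ be their semigroup. Since $\delta=-\mathcal Lx_a$, every function $g$ satisfies

$$
\mathrm E_\mu[g\,P_v\delta]=\sum_i\mathrm E_\mu\big[\operatorname{sech}^2(H_i)\,\partial_ig\;\partial_iP_vx_a\big]. \tag{5}
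$$

The function $P_vx_a$ is non-decreasing. Thus (5) is non-negative whenever $g$ is non-decreasing.

*Step 1: for $r^3\le v\le1/\gamma$, we have $\mathrm E_\mu[x_oP_v\delta]\ge c/(rM)$.*

Let $\mathbf u\in[-1,1]^{2r}$ collect the layer magnetizations, and let $W$ be the transition matrix of simple random walk on the cycle. Relative to the uniform law, $\mu$ has density proportional to

$$
\exp\Big(\tfrac{(1-\gamma)M}{2}\,\mathbf u^\top W\mathbf u+(\lambda-1)x_ax_z\Big).
$$

The normalizing constant is at least one, by Jensen's inequality. Each value of $\mathbf u$ has uniform probability at most $e^{-M\|\mathbf u\|^2/2}$, and $\mathbf u^\top W\mathbf u\le\|\mathbf u\|^2$. Consequently,

$$
\mu(\|\mathbf u\|^2>\gamma)\le C(M+1)^{2r}e^{-M\gamma^2/2}\le e^{-1/\gamma}. \tag{6}
$$

Draw $x\sim\mu$, set $x_o$ to $+1$ in one run and to $-1$ in another, and use common marks. The runs stay ordered, and $\mathrm ED_a(v)=\mathrm E_\mu[\partial_oP_vx_a]$. At every time, each run has law at most $C\mu$. When both satisfy $\|\mathbf u\|^2\le\gamma$, the slope of $\tanh$ between their fields is at least $1-\gamma$ at every layer spin other than $z$.

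Let $S_k$ be the expected number of disagreements in layer $k$, excluding $z$. By (6),

$$
S'\ge-S+(1-3\gamma)WS-CMe^{-1/\gamma}\mathbf 1,
$$

and $S(0)$ is the unit vector of layer $0$. The walk on the cycle has spectral gap of order $r^{-2}$. Comparison with the linear system gives $S_k(v)\ge c/r$ for all $k$ and $r^3-2\le v\le1/\gamma$. Moreover,

$$
(\mathrm ED_z)'\ge-\mathrm ED_z+cS_{r-1}/M,\qquad(\mathrm ED_a)'=-\mathrm ED_a+\theta\,\mathrm ED_z.
$$

Integrating each relation over one time unit gives $\mathrm ED_a(v)\ge c/(rM)$. Now apply (5) with $g=x_o$.

*Step 2: the reading $m$.*

Condition on all ring times up to $t_2$. The process is then a stationary sequence of reversible single-spin updates. In particular, $x(t_2)\sim\mu$ is independent of the ring times. The reversed sequence consists of the same monotone updates, so the past path is stochastically non-decreasing in $x(t_2)$.

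It follows that both $\mathrm E[m\mid x(t_2)]$ and $\mathrm E[1_{A^c}m\mid x(t_2)]$ are non-decreasing functions. By (5), for $v\ge t_2$,

$$
\mathrm E[m\,\delta(x(v))]\ge0,\qquad\mathrm E[1_{A^c}m\,\delta(x(v))]\ge0.
$$

Also, $x(t_1)\sim\mu$ is independent of $A$, and $\mathrm P(A)\ge c$. For $v\in[t-1,t]$, Step 1 gives

$$
\mathrm E[1_Ax_o(t_1)\,\delta(x(v))]\ge\frac{c}{rM}.
$$

*Step 3: restoring the flux.*

The runs with flux $\varphi$ and with flux zero have the same initial law. With common marks, they separate by time $t$ with probability at most $2\varphi t$. Hence, with flux $\varphi$, the quantity $\mathrm E[m\,\delta(x(v))]$ is at least $-C\varphi t$ on $[t_2,t]$ and at least $c/(rM)-C\xi-C\varphi t$ on $[t-1,t]$. By (4), for $v\ge t_2$,

$$
\frac{d}{dv}\,\mathrm E[m\,x_y(v)]=-\mathrm E[m\,x_y(v)]+s\varphi\,\mathrm E[m\,\delta(x(v))].
$$

Integrating from $t_2$ to $t$ proves the claim. ∎

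## Appendix B: Proofs for the recorder

**The latch constants.** Put $\Psi_h(u)=-u+\tanh(\beta u+h)$, and let $u_\beta$ be the positive zero of $\Psi_0$. For $\beta=1$, we have $\Psi_{h_0}>0$ on $[-1,0]$. Fix $\beta\in(1,\frac{1+\lambda}2)$ so that this remains true. Then $\Psi_{h_0}>0$ on $[-1,u_\beta]$. Let $u_1\in(0,u_\beta)$ solve $\Psi_0'(u_1)=0$, and fix

$$
0<b_1<u_1<b_2<b_3<u_\beta.
$$

None of these constants depends on $\Lambda$.

**Proof of Lemma 4.1.** We use the original time units. For each block, let $\tilde u$ solve $\tilde u'=-\tilde u+\tanh H$, where $H$ is the actual field. At rest, $\tilde u=\tanh H$ for negative times. Otherwise, $\tilde u$ starts at $u$.

The compensated magnetization is a martingale with jumps of size $2/\kappa$ at total rate at most $\kappa$. By the exponential martingale inequality, its oscillation on a unit interval exceeds any fixed positive constant with probability $e^{-\Omega(\kappa)}$. Up to $O(1/\kappa)$, the difference $u-\tilde u$ is the integral of $e^{-(t-v)}$ against this martingale. Integration by parts and a union bound show that, with overwhelming probability,

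$$
|u-\tilde u|\le\Lambda^{-4}\quad\text{for all blocks and times.} \tag{7}
$$

The bound also holds conditionally on upstream trajectories.

(a) By (7), if $H\ge h$ for $C\log\Lambda$ time units, then $u\ge\tanh h-\Lambda^{-3}$ at the end of this period. The corresponding upper bound holds as well. The map $u\mapsto\tanh(\lambda u)$ has slope $\lambda>1$ at zero and slope below one at $u_*$. Thus the iteration $u\mapsto\tanh(\lambda u)-\Lambda^{-3}$, started from $\tanh(\Lambda^{-2})-\Lambda^{-3}$, reaches $u_*-O(\Lambda^{-3})$ in $O(\log\Lambda)$ steps. Likewise, $u\mapsto\tanh(\lambda u)+\Lambda^{-3}$ leads from $1$ to $u_*+O(\Lambda^{-3})$ and stays there. The negative bounds follow by symmetry. A gate therefore settles in $O(\log^2\Lambda)$ time units, which is less than $\eta$ ticks.

(b) For a filter,

$$
\tilde u'=-\tilde u+\tanh\big((1-1/\Lambda)\tilde u+w/\Lambda^2\big)+O(\Lambda^{-4}).
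$$

Since $|\tanh v|\le|v|$, we have $|\tilde u|=O(1/\Lambda)$ at all times. Replacing $\tanh$ by the identity then costs $O(\Lambda^{-3})$. Measured in ticks, $v=\Lambda\tilde u$ satisfies $v'=-v+w+O(1/\Lambda)$, which gives the claim.

(c) Let $\sigma=1$. We have $\tilde u'=\Psi_h(\tilde u)+O(\Lambda^{-4})$, where $h=h_0(w_+-w_-)\ge-O(\eta)$. This drift is bounded below by a positive constant on $[b_1/2,b_3]$. If $w_+$ is high, the same is true on $[-1,b_3]$. Thus $\tilde u$ reaches $[b_3,1]$ in a time independent of $\Lambda$, and stays there while $w_-$ is low. Now use (7).

(d) Condition on the drives. The magnetization is then a time-inhomogeneous Markov chain with drift

$$
-u+\tfrac{1+u}2\tanh(\beta u+h-\beta/\kappa)+\tfrac{1-u}2\tanh(\beta u+h+\beta/\kappa).
$$

For $|h|=O(\eta)$, this is increasing on $[-b_1,b_1]$. The chain makes jumps of size $2/\kappa$ at rate at least $c\kappa$.

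Take two independent copies $u,u'$ from the same state. Until one of them leaves $(-b_1,b_1)$, the process $(u-u')^2$ has drift at least $c/\kappa$. As it is bounded by $4$, the first exit has expectation at most $C\kappa$. Both copies stay inside for $4C\kappa$ time units with probability at most $1/4$, so a single copy does so with probability at most $1/2$.

An interval of $\kappa^2/2$ ticks contains $\Omega(\kappa)$ such attempts. Take a union bound over integer starting times and apply (c). ∎

**Proof of Lemma 4.2.** Let $p(t)$ be the expected fraction of disagreeing spins in the block, counted as zero once the hypothesis or (7) has failed. Derivatives below are in the original time units.

In (a), inequality (3) gives $p'\le-p/\Lambda$. In (b), $\beta$ times the slope of $\tanh$ between the two fields is at most $1-c$, since $b_2>u_1$. Hence $p'\le-cp$. In both cases, $\kappa p=e^{-\Omega(\kappa)}$ after $\kappa$ ticks. Agreement then persists while the inputs coincide.

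In (c), suppose the input is high. At $u=u_*(1-2\eta)$ we have $\tanh(\lambda u)\ge u+c\eta$. By (7), all blocks of the isolator are therefore above this level after $\kappa$ ticks. In that range, $\tanh(\lambda\,\cdot)$ has Lipschitz constant $\rho<1$, so successive blocks satisfy

$$
p_k'\le-p_k+\rho\,p_{k-1}.
$$

Allowing $\kappa$ ticks per block gives $p_k\le\rho^k+ke^{-\kappa}$ on the remainder of $I$. The last block thus agrees at the start of that remainder, except with probability $e^{-\Omega(\kappa)}$. New disagreements arise in it at expected rate at most $\kappa p_{\kappa-1}=e^{-\Omega(\kappa)}$. ∎

**Proof of Lemma 4.3.** Let $K=\lceil100\log\ell\rceil$. Once all $K$ spins have been refreshed, they are stationary, and their mean exceeds $1/4$ with probability at most $e^{-K/32}\le\ell^{-3}$. Over $\ell+1$ ticks, the expected number of rings after which this happens is at most $K\Lambda(\ell+1)\ell^{-3}=o(1)$. All spins are refreshed in $[t-\kappa,t-1]$ with probability $1-o(1)$. This proves the first claim.

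For a pulse, require that each spin is refreshed in $[t-5,t-4]$ with last result $+1$, is not refreshed in $(t-4,t]$, and is refreshed in $(t,t+1/4]$. This has probability $c^K$ and leaves the spins stationary at time $t+1/4$. The preceding estimate then applies. ∎

**Proof of Lemma 4.4.** We suppress errors of size $O(\eta)$ in levels and times. Each numerical comparison has fixed slack, and these errors do not accumulate in the inductions. Lemma 4.1(b) gives, for every filter and $v\ge0$,

$$
e^{-v}\bar w(t)\ \le\ \bar w(t+v)\ \le\ e^{-v}\bar w(t)+1-e^{-v}. \tag{8}
$$

(a) Suppose $g_{k+1}$ is not low at time $t'$, where $k\ge1$. Then $\bar g_k(t')\ge0.1$. Hence $g_k$ is not low at some time in $[t'-4,t'-0.05]$, since otherwise $\bar g_k(t')\le0.05+e^{-4}<0.07$.

We obtain times $t_1<\dots<t_L=t$, with gaps in $[0.05,4]$, at which $g_1,\dots,g_L$ respectively are not low. At each of them, $\bar w\le10^{-3}$ and $\bar w^\circ\le10^{-6}$. By (8), $\bar w<0.65$ on $[t_1-4,t+1]$ and $\bar w^\circ<0.65$ on $[t_1-12,t+1]$. This proves both claims about low signals.

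Next, $\bar g_0(t_1)\ge10^{-4}>e^{-10}$. Thus $\bar w(t_0)\ge0.8$ for some $t_0\in[t_1-10,t_1]$, and necessarily $t_0<t_1-4$. By (8), $\bar w>0.72$ on $[t_0,t_0+0.1]$. Therefore $e$ is high on the second half of that interval.

(b) The gate $g_0$ is high on $[t-1,t]$, so $\bar g_0(t)\ge0.63$. By (8), $\bar g_0>1.1\cdot10^{-4}$ on $[t,t+8.6]$. From $t+7.5$ on, we have $\bar w\le e^{-7}<10^{-3}$, so $q$ is high on $[t+7.6,t+L+8]$. Hence $g_1$ is high on $[t+7.6,t+8.6]$.

If $g_k$ is high on an interval $[v,v']$ of length at least one, then $\bar g_k\ge0.18$ on $[v+0.2,v'+1]$. So $g_{k+1}$ is high on $[v+1/2,v'+1]$, as long as $q$ is high. By induction, $g_L$ is high on $[t+7.1+L/2,\ t+7.6+L]$. ∎

**Proof of Lemma 4.5.** (a) Apply Lemma 4.4(a) at a time $t$ of the session when flag 1 is not low. It gives

$$
t_1-10\le t_-\le t_1,\qquad t-4L_1\le t_1\le t-40G,\qquad t+1\le t_+. \tag{9}
$$

The interval on which $e_1$ is high lies in $[t_--10,t_-]$. Both drives of every cell are low on $[t_-+1,t_+)$, so Lemma 4.1(d) applies. Suppose the data spin equals $\sigma$ on $[t_--11,t_-+1]$. Then $w_{-\sigma}$ is low on $[t_1-10,t_+)$, and $w_\sigma$ is high for more than $\eta$ ticks within $[t_1-10,t_-]$. Lemma 4.1(c) identifies the value held.

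(b) The circuit outputs the ciphertext on $[t_-+2G,t_+)$. If the input of a buffer keeps one level on $[v,v')$, with $v'-v\ge2$, its output has that level on $[v+1,v'+1/3)$. Indeed, both $1-e^{-0.9}$ and $(1-e^{-2})e^{-1/3}$ exceed $0.59$. Apply this $15G$ times, and then apply Lemma 4.2(c).

If $e_2$ is not low at $t'$, the write request of guard 2 is not low at some time in $[t'-1/2,t']$, because $e^{-1/2}<0.7$. Hence flag 1 is not low at some time in $[t'-1,t']$. Now use (9).

(c) For each source cell and session, define a modified reading. It is the value of the source spin if that spin is constant on $[t_--11,t_-+1]$, and the sign of the latch at $t_-+G$ otherwise. By (a), all modified readings equal the actual ones with overwhelming probability.

Given the control and the past before $t_--12$, the modified readings of a session are independent, and each takes either value with probability at least $c$. The readings of earlier sessions belong to that past. Each parity of $\kappa$ readings thus has conditional bias at most $(1-2c)^\kappa$. Summing over all bits and sessions proves the claim. ∎

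## Appendix C: Proofs for the hardness section

### C.1 Renewals and transfers

Call $t_*$ a *renewal time* if the erase trigger pulses at $t_*$ and the write and copy triggers are silent on $[t_*-G',t_*+2G']$. Make attempts spaced $2\ell_1$ ticks apart. By Lemma 4.3, each succeeds with conditional probability at least $\ell_1^{-C_1}/4$. Hence, with overwhelming probability, any fixed interval of $T_0$ ticks contains the whole interval $[t_*-G',t_*+2G']$ of some renewal time.

The *workspace* consists of all spins of the recorder except the control and the latches of register 2.

**Lemma C.1.** *Condition on a control trajectory that satisfies Lemma 4.1 and has a renewal time $t_*$. Couple the standard run with a second run that has the same control and probe from time $t_*-G$ on. With overwhelming probability, the two workspaces agree from time $t_*+G'$ on.*

*Proof.* The source spins agree once they have been refreshed. By Lemma 4.2(a), the drive gates of register 1 then agree before $t_*-3$. The signal $e_1$ is low on $[t_*-G,t_*+2G']$, and $e_1^\circ$ is high on $[t_*-1,t_*]$. By Lemma 4.1(c), all latches of register 1 hold $-1$ in both runs on $[t_*,t_*+2G']$. Their drives are low from $t_*+2$ to the end of this interval, so they agree by time $t_*+G$, by Lemma 4.2(b).

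The rest of the workspace contains no latches and has depth $O(G)$. By Lemma 4.2(a), it agrees after a further $O(\kappa G)$ ticks. ∎

A *transfer* at $t'$ is the following event, where $t=t'-L_1-5$. The write trigger pulses at $t$, the erase trigger is silent on $[t-20,t-20+\ell_1]$, and the copy trigger pulses at $t'$. Given the past before $t-20-\kappa$, this has probability at least $\ell_2^{-2C_1}/2$. By Lemma 4.4(b) for guard 1, the write request of guard 2 is high on $[t'-3,t']$. It is low on $[t'+1/2,t'+\ell_2]$. By the same lemma for guard 2, flag 2 is high at time $t'+L_2$.

**Proof of Lemma 5.2.** Couple a run from an arbitrary state with the standard run. The following statements hold with overwhelming probability.

By time $T/3$, the media agree by Lemma 3.4(a). So do the controls, by Lemma 4.2(a), since they contain no latches and have depth $O(L_2)$. A renewal occurs in the next $T/3$ ticks, after which the workspaces agree.

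The last $T/3$ ticks contain a transfer together with the $\ell_2$ ticks that follow it, as attempts spaced $2\ell_2$ ticks apart show. By Lemmas 4.5(b) and 4.1(c), the transfer writes the same word to register 2 in both runs. By Lemma 4.2(b), these latches then agree too.

All initial states thus lead to laws within $e^{-\Omega(\kappa)}$ of that of the standard run. Taking the initial law $\pi_s$ completes the proof. ∎

### C.2 Decoding with the secret key

**Proof of Lemma 5.3.** By Lemma 5.2, it suffices to consider the standard run at time $T$. A transfer at $T-L_2$ shows that this state is flagged with probability at least $\ell_2^{-2C_1}/3$. Being flagged depends only on the control. Condition on a flagged control trajectory that satisfies Lemma 4.1.

Lemma 4.4(a) for guard 2 gives a time $t_1\in[T-4L_2,\,T-L_2/25]$. The signal $e_2$ is high on a subinterval of $[t_1-10,t_1]$ and low on $[t_1,T]$. By Lemma 4.5(b), the isolators carry the ciphertext of one session throughout $[t_1-11,t_1+1]$. By Lemma 4.1(c), this ciphertext is the word at time $T$. The session is determined by the control, and (9) gives

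$$
L_2/25\le T-t_-\le5L_2.
$$

Thus, with overwhelming probability, $F$ equals the message $m$ of this session.

For fixed control and recorder marks, $m$ is non-decreasing in the path of the probe. Indeed, the drive $w_+$ is non-decreasing in that path, $w_-$ is non-increasing, and the latch is ferromagnetic. Apply Lemma 3.5 at the times $t_--11$, $t_-+1$, $t_-+G$ and $T$, each multiplied by $\Lambda$. Lemma 4.5(a) gives $\xi=e^{-\Omega(\kappa)}$, and $\varphi\Lambda T=o(1/(rM))$. Therefore

$$
s\,\mathrm E[m\,x_y(T)\mid\text{control}]\ge\frac{c\,\varphi}{rM}.
$$

Averaging over the control proves the first claim, with $\Delta=c\,\varphi\,\ell_2^{-2C_1}/(rM)$.

A fixed string decrypts to at most one tag. By Lemma 4.5(c), the session has that tag with probability at most $2^{-\kappa}+e^{-\Omega(\kappa)}$. This proves the second claim. ∎

### C.3 Simulation without the secret key

**Proof of Lemma 5.4.** Condition on a control trajectory that satisfies Lemma 4.1. Fix the first successful renewal attempt $t_*$ whose interval lies in $[T-T_0,T]$. Call a session *old* if it starts before $t_*$. Every old session ends before $t_*$. By Lemma 4.5(a) and the silence of the write trigger, it starts before $t_*-G'+12$, so it is read before $t_*-G$.

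Steps 1 and 2 reconstruct the final state of the standard run from limited information. Their conclusions hold with overwhelming probability.

*Step 1: the stored word.*

Run a second copy of the lines and of register 2 up to time $t_*$, with the same marks, control and rest state. At non-negative times, feed its lines the exact bits of the ciphertext during each old session, and zero otherwise. When applying Lemmas 4.1 and 4.2, we condition on everything upstream of the lines.

We show by induction over the sessions that corresponding latches of the two copies always either agree or hold the same value. Initially they all hold $-1$. Suppose they hold the same values at time $t_-+18G$ of a session. They keep these values until $t_-+40G$, since $e_2$ is low.

In both copies, the last buffers carry the ciphertext on $[t_-+17G,\,t_++5G)$. By Lemma 4.2(c), the last isolator blocks agree on $[t_-+18G,\,t_++5G)$. By parts (a) and (b) of that lemma, the drive gates and then the latches agree by time $t_-+20G$. They continue to agree until $t_++5G$, whatever $e_2$ does in between.

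After $t_+$, the signal $e_2$ is low until at least $40G$ ticks into the next session. By Lemma 4.1(d), the latches settle before $t_++2G$, while they still agree. By Lemma 4.1(c), they keep these common values for as long as $e_2$ is low. This completes the induction.

The silence of the copy trigger keeps $e_2$ low on $[t_*-G'+2,\,t_*+2G']$. Hence register 2 of the standard run holds one word on $[t_*,t_*+2G']$, and this is the word of the second copy at time $t_*$.

*Step 2: the full configuration.*

Restart the workspace at time $t_*-G$ with all spins equal to $-1$. Use the marks, control and probe path of the standard run. By Lemma C.1, it agrees with the standard workspace from time $t_*+G'$ on.

At that time, restart each latch of register 2 with all its spins equal to the value found in Step 1. By Lemmas 4.1(c) and 4.2(b), these latches agree with the standard ones by time $t_*+2G'\le T$.

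The standard configuration at time $T$ is therefore an efficiently computable function of:

1. the control trajectory;
2. the marks of the lines and of register 2;
3. the other workspace marks after time $t_*-G$;
4. the probe path on $[T-T_0,T]$ and the final state of the medium;
5. the ciphertexts of the old sessions.

*Step 3: the simulator.*

Given the control, the old tags and coins depend only on marks before $t_*-G$ at the source spins and their cells. They are therefore independent of items 2 to 4 and of the old messages. By Lemma 4.5(c), we may replace them by fresh uniform bits, at a cost of $e^{-\Omega(\kappa)}$.

The simulator generates the control, the medium with sign $s$, and the probe's cell. It obtains the initial law $\nu$ by Lemma 3.4(a). For every old session it submits the message $m$ with a fresh tag to the oracle. It then evaluates the function of Step 2, using the answers as item 5. If there is no renewal, it outputs a fixed configuration. With overwhelming probability there are polynomially many marks, and polynomial numerical precision changes the law by $e^{-\Omega(\kappa)}$. This proves (a).

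With the null oracle, the answers do not depend on the submitted messages, and their number depends only on the control. The sign $s$ then enters only through item 4. Since $\Lambda T_0=r/6$, Lemma 3.4(b) proves (b). ∎

### C.4 The main results

**Proof of Theorem 5.5.** Draw a key pair and independent uniform signs $s_1,\dots,s_\kappa$. For each $k$, take $R=\lceil\kappa/\Delta^2\rceil$ disjoint copies of $\mathcal N_{s_k}$. Add isolated spins with zero field until the total number $n$ is a fixed polynomial satisfying $n^\alpha\ge\Lambda T$. By Lemma 5.2 and a union bound, this network belongs to $\mathcal K(n,\lambda,n^\alpha)$. Its steady state $\pi$ is the product of those of its parts.

For a set $\mathcal C$ of strings, let $F_{\mathcal C}$ equal $F$, except that it is zero when the word lies in $\mathcal C$. Let $E_{\mathcal C}$ be the event that, for every $k$, the sum of $F_{\mathcal C}(x)x_y$ over the $k$th group of copies has sign $s_k$. Lemma 5.3, Hoeffding's inequality and a union bound give

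$$
\pi(E_{\mathcal C})\ge1-e^{-\Omega(\kappa)}\quad\text{for every }\mathcal C\text{ of polynomial size.} \tag{10}
$$

Given a polynomial-time learner, define an adversary as follows.

1. It receives $pk$ and draws the signs itself.
2. It produces the learner's samples by independent calls to the simulator. Let $\mathcal C$ be the set of ciphertexts it receives.
3. It runs the learner and draws one configuration from $\hat\pi$.
4. It asks for the decryptions of all words in this configuration that lie outside $\mathcal C$.
5. It outputs $1$ if the configuration lies in $E_{\mathcal C}$.

With the real oracle, the training data are within $e^{-\Omega(\kappa)}$ of genuine samples, by Lemma 5.4(a). Since (10) holds for every $\mathcal C$, the adversary outputs $1$ with probability at least

$$
1-\mathrm E[d_{\rm TV}(\hat\pi,\pi)]-e^{-\Omega(\kappa)}.
$$

With the null oracle, Lemma 5.4(b) shows that the keys, the training data and $\mathcal C$ are jointly independent of the signs, up to an error $e^{-\Omega(\kappa)}$. The $\kappa$ sums are computed from these and from independent randomness. They have the correct signs with probability at most $2^{-\kappa}+e^{-\Omega(\kappa)}$.

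By Assumption 5.1, the two probabilities differ negligibly. Hence $1-\mathrm E[d_{\rm TV}(\hat\pi,\pi)]$ is negligible. ∎

**Proof of Corollary 5.6.** For a random key, take $R$ copies of $\mathcal N_{+1}$ as one network and $R$ copies of $\mathcal N_{-1}$ as the other, padded as above. The sign of $\sum F(x)x_y$ identifies the network with overwhelming probability, which gives the total variation bound.

Both parameter lists are computable from $pk$. An adversary can therefore choose $s$, simulate samples, run a given test, and output $1$ if the test returns $s$. By Lemma 5.4, it outputs $1$ with the test's success probability under the real oracle and with probability $1/2$ under the null oracle, both up to $e^{-\Omega(\kappa)}$. Assumption 5.1 makes the difference negligible. ∎
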